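# A Short Proof of Corruption Tolerance for SVAM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the robust regression guarantee for SVAM, the annealed reweighting algorithm of Mukhoty, Dey and Kar. The proof compares each new error vector with a fixed multiple of the previous one, instead of with zero. After this shift, clean points contribute nothing in expectation, whatever the covariate distribution, and one Cauchy–Schwarz inequality controls every corrupted point. For Gaussian covariates, the argument tolerates any corruption rate below $1/5$ and improves the squared error from order $\alpha^{2/3}+\sqrt{d\log n/n}$ to order $\alpha^2+d\log n/n$. We also make explicit how the guarantee depends on the covariate distribution and on the initial scale, and show that neither dependence can be removed.

## 1 Introduction

Least squares regression is the generalized linear model (GLM) with Gaussian likelihood. A covariate $x_i\in\mathbb R^d$, drawn from a sub-Gaussian distribution $\mathcal D$, receives the clean label
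$$y_i=\langle w^*,x_i\rangle+\zeta_i/\sqrt{\beta^*},\qquad \zeta_i\sim\mathcal N(0,1).$$

**Problem Description:** An adversary overwrites the labels on an unknown set $B$ of $\alpha n$ out of $n$ points and leaves the remaining set $G$ alone. The task is to estimate $w^*$. The corruption is called *hybrid* if $\beta^*<\infty$ and *pure* if $\beta^*=\infty$.

**Breakdown Point:** This is the corruption rate up to which the estimation error stays bounded. Mukhoty, Dey and Kar [1] introduced SVAM (Sequential Variance-Altered MLE). Their main guarantee for it is linear convergence in least squares regression, with a breakdown point that does not depend on $d$.

**Adversary Models:** A *partially adaptive* adversary fixes $B$ independently of the data, and then picks the new labels knowing the data and $w^*$. A *fully adaptive* adversary may use this knowledge to pick $B$ too.

**Contributions:** This paper offers:

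**1.** a proof of the guarantee from one identity and three short lemmata, with no case analysis on the size of a corruption, no tuned radius, and no estimates specific to a family of covariates,

**2.** a smaller error and, for Gaussian covariates, a breakdown point of $1/5$ in place of $0.1866$,

**3.** the fully adaptive case as a corollary, with no union bound over corruption sets,

**4.** examples showing that the printed statement in [1] needs two qualifications. The constant $0.18$ does not hold for every sub-Gaussian $\mathcal D$, and the bounds are not uniform over initial scales far above $\beta^*$.

We do not revisit the separate results of [1] on gamma regression and mean estimation.

## 2 Related Works

The only earlier proof that we know of is in [1]. It bounds the Hessian and the gradient of the weighted objective separately and draws on nine lemmata. Corruptions are split into small and large ones at an optimized threshold. The clean points bias the gradient, and this bias is computed only for standard Gaussian covariates. The resulting ratio is then evaluated on a ball whose radius is $0.47$ times the one in the theorem. In contrast, our shift cancels the bias for every $\mathcal D$, and our estimates hold on the whole ball.

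We borrow several ideas. Induction over shrinking balls comes from [1] and its predecessor [2], as does the use of a net to handle data-dependent weights. Completing the square against a Gaussian weight also appears in [1], where it puts the factor $\beta/(\beta+\beta^*)$ into a gradient bound. This factor is the familiar rate of Gaussian mean shift on a Gaussian density [3]. Comparing an iteration with its population version is standard in the analysis of EM [4]. Our contribution is to subtract the population step before taking norms, and to bound the remainder pointwise.

At a fixed scale, the SVAM update is reweighted least squares for the Welsch, or correntropy, loss. Its convergence at large bandwidth is studied in [5]. The authors of [6] prove error bounds for the Welsch estimator under adversarial corruption, starting from a least absolute deviation fit. Reweighting for $\ell_p$ losses is analyzed in [7]. In a closely related contamination model, [8] shows that median regression has error of order $\alpha+\sqrt{d/n}$, and gives evidence that efficient algorithms cannot improve the dependence on $\alpha$. Our rate is thus known for other estimators, but these works do not analyze SVAM.

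## 3 The SVAM Algorithm

Given a model $w$ and a scale $\beta$, SVAM raises the label distribution under $w$ to the power $\beta$ and uses the resulting likelihoods as weights $s_i$. Let $\tilde Q_\beta(\cdot\mid w)$ be the weighted negative log-likelihood. Starting from $\hat w^1$ and $\beta_1$, with an increment $\xi>1$, the algorithm sets
$$\hat w^{t+1}=\arg\min_v\tilde Q_{\beta_t}(v\mid\hat w^t),\qquad \beta_{t+1}=\xi\beta_t .$$
For least squares (SVAM-RR) we may take
$$s_i=e^{-\beta(y_i-\langle w,x_i\rangle)^2/2},\qquad \tilde Q_\beta(v\mid w)=\frac12\sum_i s_i(y_i-\langle v,x_i\rangle)^2 .$$
The Hessian is $H=\sum_i s_ix_ix_i^\top$, and the next model is $w^+=H^{-1}\sum_i s_iy_ix_i$.

**Key Idea:** Write $\Delta=w-w^*$ and $\Delta^+=w^+-w^*$, and set
$$\rho=1+\frac{\beta}{\beta^*},\qquad r_\beta=\sqrt{\frac\rho\beta}=\sqrt{\frac1\beta+\frac1{\beta^*}},\qquad u=\frac{\Delta}{r_\beta}.$$
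For each data point put
$$a_i=\langle u,x_i\rangle,\qquad z_i=\sqrt\beta\,(y_i-\langle w,x_i\rangle),\qquad h_i=s_i\Big(z_i+\frac{a_i}{\sqrt\rho}\Big),$$
so that $s_i=e^{-z_i^2/2}$. The definitions give $\sqrt\beta H(w^+-w)=\sum_i s_iz_ix_i$ and $\sqrt\beta H\Delta/\rho=\sum_i s_ia_ix_i/\sqrt\rho$. Adding these, we get
$$\Delta^+-\Big(1-\frac1\rho\Big)\Delta=\frac{H^{-1}g}{\sqrt\beta},\qquad g=\sum_i h_ix_i. \tag{1}$$
Lemma 4 shows that $h_i$ has mean zero given $x_i$ when the label is clean, and that $|h_i|\le\sqrt{1+a_i^2}$ for any label. Each step therefore multiplies the error by $1-1/\rho$, up to a remainder that comes only from corruption and sampling.

The results of [1] are phrased in terms of local weighted strong convexity and Lipschitz continuity.

**Definition 1 (LWSC/LWLC [1]).** These properties hold at scale $\beta$, with constants $\lambda_\beta>0$ and $\Lambda_\beta$, if all $v,w$ within distance $\beta^{-1/2}$ of $w^*$ satisfy $\nabla^2\tilde Q_\beta(v\mid w)\succeq\lambda_\beta I$ and $\|\nabla\tilde Q_\beta(w^*\mid w)\|\le\Lambda_\beta$.

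**Theorem 1 (SVAM convergence).** *Consider a GLM for which $\tilde Q_\beta(\cdot\mid w)$ is convex. Suppose LWSC/LWLC hold with $\Lambda_\beta/\lambda_\beta\le(\xi\beta)^{-1/2}$ for all $\beta\le\beta_{\max}$, and that $\beta_1\|\hat w^1-w^*\|^2\le1$. Let $\epsilon>1/\beta_{\max}$. Then $\|\hat w^T-w^*\|^2\le\epsilon$ at the first $T$ with $\beta_1\xi^{T-1}\ge1/\epsilon$.*

In [1], the condition on $\Lambda_\beta/\lambda_\beta$ is imposed inside the proof, with an extra factor of 2. Theorem 1 is conditional, and its proof takes a few lines (Appendix B). The substance lies in the unconditional guarantee that follows.

## 4 Robust Regression with SVAM

The breakdown point is determined by two numbers. With $x\sim\mathcal D$, and with extrema taken over $\|u\|\le1$ and $\|v\|=1$, let
$$\mu=\min\ \mathbb E\big[e^{-\langle u,x\rangle^2/2}\langle v,x\rangle^2\big],\qquad M=\max\ \mathbb E\big[\sqrt{1+\langle u,x\rangle^2}\,|\langle v,x\rangle|\big],\qquad \alpha^*=\frac{\mu}{\mu+M}.$$
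For $\mathcal D=\mathcal N(0,I)$ we have $\mathbb E[e^{-\langle u,x\rangle^2/2}xx^\top]=(1+\|u\|^2)^{-1/2}(I+uu^\top)^{-1}$, so $\mu=2^{-3/2}$. Cauchy–Schwarz gives $M\le\sqrt2$. Hence $\alpha^*\ge1/5$.

**Theorem 2 (Partially Adaptive Adversary).** *Fix $\alpha_0<\alpha^*$; for $\mathcal N(0,I)$ any $\alpha_0<1/5$ will do. Let $\alpha\le\alpha_0$ and $n\ge Cd\log(2d)$, and put $\nu=\alpha+\sqrt{d\log n/n}$. With probability at least $1-n^{-d}$, the following hold for all corrupted labels and all initializations with $\beta_1\|\hat w^1-w^*\|^2\le1$.*

1. *LWSC/LWLC hold for all $\beta\le c\beta^*/\nu^2$, with $\lambda_\beta=\mu n/(3\sqrt\rho)$ and $\Lambda_\beta=4Mn/\sqrt{\rho\beta}$.*
2. *(Hybrid corruption.) Let $K=\min\{1+\beta_1/\beta^*,\ \nu^{-2/3}\}$. For a suitable $\xi>1$ that does not depend on the sample, SVAM-RR attains*
$$\|\hat w^T-w^*\|^2=O\Big(\frac{K^2\nu^2}{\beta^*}\Big)\quad\text{with}\quad T=O\Big(K\log\Big(n+\frac{n\beta^*}{\beta_1}\Big)\Big).$$
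3. *(Pure corruption.) For a constant $\xi>1$, SVAM-RR satisfies $\|\hat w^T-w^*\|^2\le\xi^{1-T}/\beta_1$ for every $T$. It thus reaches any squared error $\epsilon>0$ in $O(\log\frac1{\epsilon\beta_1})$ iterations.*

**Theorem 3 (Fully Adaptive Adversary).** *Let $m_4=\max_{\|v\|=1}\mathbb E\langle v,x\rangle^4$, and fix $\alpha_0$ with $\alpha_0+3\sqrt{m_4\alpha_0}<\mu$; for $\mathcal N(0,I)$ one may take $\alpha_0=0.004$. Then parts 2 and 3 of Theorem 2 hold against a fully adaptive adversary, with $\nu=\sqrt\alpha+\sqrt{d\log n/n}$. For pure corruption, LWSC/LWLC hold at every scale.*

The counterpart of Theorem 3 in [1] covers pure corruption with $\alpha\le0.0036$. The counterpart of Theorem 2 asserts LWSC/LWLC up to a scale of order
$$\beta_{\max}=\beta^*\min\big\{\alpha^{-2/3},\ \sqrt{n/(d\log n)}\big\},$$
together with squared error $O(1/\beta_{\max})$ in $O(\log(n/\beta_1))$ iterations, and part 3. We now compare these claims with ours.

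**Establishing LWSC/LWLC:** The range in part 1 is of order $\beta^*\min\{\alpha^{-2},n/(d\log n)\}$, so it contains the range in [1]. For pure corruption it is unbounded.

**Model Recovery:** If $\beta_1=O(\beta^*)$, then $K=O(1)$. Part 2 then gives squared error $O((\alpha^2+d\log n/n)/\beta^*)$ in logarithmically many iterations, which is stronger than the claim in [1]. This covers every fixed $\beta_1$ and $\beta^*$. It can also always be arranged, because lowering $\beta_1$ preserves the initialization condition.

Suppose instead that $\beta_1/\beta^*$ grows with $n$. The error is still $O(1/\beta_{\max})$ in each of the following cases.

- If $\alpha\ge\sqrt{d\log n/n}$, then $K^2\nu^2\le\nu^{2/3}=O(\alpha^{2/3})$ for every $\beta_1$.
- If $\alpha$ is smaller and $\beta_1/\beta^*\le(n/(d\log n))^{1/4}$, then $K^2\nu^2=O(\sqrt{d\log n/n})$.
- If $\beta_1=\Omega(\beta_{\max})$, then $\hat w^1$ already has this error.

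In the remaining window the printed claim is false, by Proposition 7(b). The factor $K$ in the iteration count is also no loss. The count in [1] hides $1/\log\xi$, and the contraction factor there is at least $\beta/(\beta+\beta^*)$. The hidden factor is therefore $\Omega(\beta_{\max}/\beta^*)$, whereas $K\le\beta_{\max}/\beta^*$.

**Breakdown Point:** The constants $0.1866$ and $0.0036$ in [1] are computed for $\mathcal N(0,I)$, and we improve both. For other covariates the threshold must depend on $\mathcal D$, by Proposition 7(a).

## A Summary of Assumptions

The covariates are i.i.d. and independent of the i.i.d. noise variables $\zeta_i$. They satisfy $\mathbb E xx^\top\succ0$ and $\mathbb E\exp(\langle v,x\rangle^2/R^2)\le2$ for all unit vectors $v$. They need not be centered or isotropic. Compactness gives $\mu>0$. Taking $u=v$ gives $\mu\le\min\{1,M,\sqrt{m_4}\}$, and hence $\alpha^*\le1/2$.

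Norms are Euclidean. The positive constants $c,C,C_0$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $R,\mu,M,m_4$ and $\alpha_0$. The condition $n\ge Cd\log(2d)$ serves to make $d\log n/n$ smaller than a prescribed constant.

## B Proof of Theorem 1

Suppose $\beta=\beta_t\le\beta_{\max}$ and $\|\hat w^t-w^*\|\le\beta^{-1/2}$. Along any ray from $w^*$, the slope of $\tilde Q_\beta(\cdot\mid\hat w^t)$ at distance $\ell\le\beta^{-1/2}$ is at least $\lambda_\beta\ell-\Lambda_\beta$. The slope is thus positive on the nonempty interval $(\Lambda_\beta/\lambda_\beta,\beta^{-1/2}]$, and by convexity it stays positive beyond it. Hence $\|\hat w^{t+1}-w^*\|\le\Lambda_\beta/\lambda_\beta\le\beta_{t+1}^{-1/2}$. Every $t<T$ has $\beta_t<1/\epsilon<\beta_{\max}$, so induction gives $\|\hat w^T-w^*\|^2\le1/\beta_T\le\epsilon$. ∎

## C Some Helpful Results

In the notation of §3, a clean label has $z_i=\tau\zeta_i-\sqrt\rho\,a_i$, where $\tau=\sqrt{\rho-1}$.

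**Lemma 4.** *Let $\rho\ge1$ and $a\in\mathbb R$, and put $s=e^{-z^2/2}$ and $h=s\,(z+a/\sqrt\rho)$.*

*(i) For every real $z$, we have $|h|\le\sqrt{1+a^2}$.*

*(ii) If $z\sim\mathcal N(-\sqrt\rho\,a,\ \rho-1)$, then $\mathbb Eh=0$ and $\mathbb Es=e^{-a^2/2}/\sqrt\rho$.*

*Proof.* (i) By Cauchy–Schwarz, $(z+a/\sqrt\rho)^2\le(z^2+1)(1+a^2/\rho)\le e^{z^2}(1+a^2)$.

(ii) If $\rho=1$, then $z=-a$ and both claims are immediate. Otherwise,
$$z^2+\frac{(z+\sqrt\rho\,a)^2}{\rho-1}=a^2+\frac{(z+a/\sqrt\rho)^2}{1-1/\rho}.$$
So $s$ times the density of $z$ equals $e^{-a^2/2}/\sqrt\rho$ times the density of $\mathcal N(-a/\sqrt\rho,\ 1-1/\rho)$. Both claims follow. ∎

The next lemma uses two textbook facts [9, Theorem 2.8.1 and Corollary 4.2.13].

- *Bernstein's inequality.* If $Z_1,\dots,Z_m$ are independent, $m\le n$ and $\mathbb Ee^{|Z_i|/\Gamma}\le2$, then $\mathbb P\big(|\sum_i(Z_i-\mathbb EZ_i)|>nt\big)\le2\exp(-cn\min\{t^2/\Gamma^2,t/\Gamma\})$.
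- *Covering.* A subset of a ball of radius $r$ in $\mathbb R^k$ has an $\epsilon$-net of at most $(1+2r/\epsilon)^k$ points.

**Lemma 5.** *For $\|u\|,\|v\|\le1$ and $0\le\tau\le n$, put $\rho=1+\tau^2$, $a=\langle u,x\rangle$, $p=\langle v,x\rangle$ and $z=\tau\zeta-\sqrt\rho\,a$. With $s,h$ as in Lemma 4 and $b\ge0$ fixed, let $f$ be one of*
$$sp^2,\qquad hp,\qquad \sqrt{1+a^2}\,|p|,\qquad (p^2-b)_+ .$$
*Fix $J\subseteq[n]$ and let $\delta=C_0\sqrt{d\log n/n}$, where $C_0\ge1$ is large enough. With probability at least $1-n^{-d}/3$,*
$$\Big|\sum_{i\in J}\big(f(x_i,\zeta_i)-\mathbb Ef\big)\Big|\le n\delta\qquad\text{for all }(u,v,\tau).$$

*Proof.* Take an $n^{-5}$-net of the parameter set with $n^{O(d)}$ points. By Lemma 4(i), $|f|\le1+a^2+p^2$, so Bernstein's inequality applies with $\Gamma=O(1)$. The sum is therefore at most $n\delta/2$ on the whole net, except with probability $n^{O(d)}e^{-cC_0^2d\log n}$.

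It remains to pass from the net to all parameters. The functions $e^{-z^2/2}$, $ze^{-z^2/2}$ and $(1+\tau^2)^{-1/2}$ are bounded by 1 and are 1-Lipschitz. By the product rule, $f$ is $O(n(1+\|x\|+|\zeta|)^3)$-Lipschitz in $(u,v,\tau)$. Convexity gives $\mathbb E\exp(\|x\|^2/(dR^2))\le2$, so $\mathbb Ef$ is $O(n^4)$-Lipschitz. The same holds for each $f(x_i,\zeta_i)$ when all $\|x_i\|\le Rn$ and all $|\zeta_i|\le n$, and this fails with probability at most $4ne^{-n}$. Moving to the nearest net point then changes the sum by $O(1)\le n\delta/2$.

Choosing $C_0$ large, and then $C$ large, makes the total failure probability at most $n^{-d}/3$. ∎

## D Robust Regression

**Proof of Theorem 2.** Let
$$\eta=\frac{\alpha M+3\delta}{(1-\alpha)\mu}.$$
Then $\nu\le\eta=O(\nu)$. Since $\alpha_0<\alpha^*$ and $\delta$ is small, we also have $\eta\le\eta_0$ for a constant $\eta_0<1$.

*Proof Outline.* Lemma 6 below provides an event of probability at least $1-n^{-d}$ on which, whenever $\eta^2\rho\le1$ and $\|\Delta\|\le r_\beta$,
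$$\Big\|\Delta^+-\Big(1-\frac1\rho\Big)\Delta\Big\|\le\eta\,r_\beta \tag{2}$$
and
$$\frac{\mu n}{3\sqrt\rho}\,I\preceq H\preceq\frac{2Mn}{\sqrt\rho}\,I. \tag{3}$$
The rest is deterministic, and the recovery guarantees use only (2). Write $\Delta^t=\hat w^t-w^*$.

**LWSC/LWLC.** For small $c$, the condition $\beta\le c\beta^*/\nu^2$ gives $\eta^2\rho\le\eta_0^2+O(c)\le1$. LWSC is then the left side of (3). If $\|\Delta\|\le\beta^{-1/2}$, then (2) gives $\|\Delta^+\|\le2\beta^{-1/2}$. Since $\nabla\tilde Q_\beta(w^*\mid w)=-H\Delta^+$, LWLC follows from the right side of (3).

**Pure Corruption.** Here $\rho=1$ at every scale. By (2), $\|\Delta^t\|\le\beta_t^{-1/2}$ implies $\|\Delta^{t+1}\|\le\eta_0\beta_t^{-1/2}$. Take $\xi=\eta_0^{-2}$ and apply induction.

**Hybrid Corruption.** Choose a constant $\theta\in(0,1/2]$ with $\eta_0(1+\theta)^{3/2}\le1-\theta$. Define a final scale $\bar\beta=\max\{2\beta_1,\theta\beta^*\}$, and let $\bar\rho=1+\bar\beta/\beta^*$.

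Suppose first that $\eta\bar\rho^{3/2}>1-\theta$. The choice of $\theta$ forces $\bar\beta=2\beta_1>\theta\beta^*$, so $\beta_1/\beta^*=\Omega(\bar\rho)=\Omega(\nu^{-2/3})$. Hence $K=\Omega(\nu^{-2/3})$ and $\|\Delta^1\|^2\le1/\beta_1=O(K^2\nu^2/\beta^*)$. So $T=1$ suffices.

Otherwise, $\eta\bar\rho\le1-\theta$ and $\bar\rho\le2K$. Set
$$T=1+\Big\lceil\frac{\bar\rho}\theta\log\frac{n\bar\beta}{\beta_1}\Big\rceil,\qquad \xi=\Big(\frac{\bar\beta}{\beta_1}\Big)^{1/(T-1)}.$$
Then $\beta_T=\bar\beta$, and $r_{\beta_t}/r_{\beta_{t+1}}\le\sqrt\xi\le e^{\theta/(2\bar\rho)}\le1+\theta/\bar\rho$. Let $\kappa_t=\|\Delta^t\|/r_{\beta_t}$, so that $\kappa_1\le1$. If $\kappa_t\le1$ and $t<T$, then (2) gives
$$\kappa_{t+1}\le\Big(1+\frac\theta{\bar\rho}\Big)\Big[\Big(1-\frac1{\bar\rho}\Big)\kappa_t+\eta\Big]\le\Big(1-\frac1{2\bar\rho}\Big)\kappa_t+\frac32\eta .$$
The square bracket is at most $1-\theta/\bar\rho$, so $\kappa_{t+1}\le1$ and the recursion continues. Since $T-1\ge2\bar\rho\log n$, unrolling it gives $\kappa_T\le1/n+3\bar\rho\eta=O(K\nu)$. Finally, $r_{\bar\beta}^2\le(1+1/\theta)/\beta^*$, so $\|\Delta^T\|^2=O(K^2\nu^2/\beta^*)$. ∎

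Any smaller $\xi>1$ gives the same error if the run stops at the first $T$ with $\beta_T\ge\bar\beta$, because this only adds steps to the recursion.

**Lemma 6 (One step of SVAM-RR).** *With probability at least $1-n^{-d}$, the bounds (2) and (3) hold for all corrupted labels, all $\beta$ with $\eta^2\rho\le1$, and all $w$ with $\|\Delta\|\le r_\beta$.*

*Proof.* Apply Lemma 5 to $sp^2$ and $hp$ on $G$, and to $\sqrt{1+a^2}\,|p|$ on $B$. These three events do not involve the corrupted labels. They cover our parameters, because $\|u\|\le1$ and $\tau\le1/\eta\le n$.

Put $A=\alpha M+3\delta$ and $D=(1-\alpha)\mu/\sqrt\rho$, so that $A/D=\eta\sqrt\rho\le1$. For a unit vector $v$ and $p_i=\langle v,x_i\rangle$, Lemma 4 gives
$$v^\top Hv\ge\sum_{i\in G}s_ip_i^2\ge n(D-\delta),$$
$$\langle g,v\rangle\le\sum_{i\in G}h_ip_i+\sum_{i\in B}\sqrt{1+a_i^2}\,|p_i|\le n\delta+n(\alpha M+\delta)=n(A-\delta).$$
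Thus $H$ is invertible and
$$\|H^{-1}g\|\le\frac{A-\delta}{D-\delta}\le\frac AD=\eta\sqrt\rho .$$
By identity (1), this is (2).

The lower bound in (3) holds because $\delta\le D/3$ and $\alpha\le1/2$. For the upper bound, note that $p^2\le\sqrt{1+p^2}\,|p|$, which is the third function of Lemma 5 at $u=v$. So $\mathbb Ep^2\le M$, and
$$v^\top Hv\le\sum_{i\in G}s_ip_i^2+\sum_{i\in B}p_i^2\le n\Big(\frac M{\sqrt\rho}+\alpha M+2\delta\Big)\le n\Big(\frac M{\sqrt\rho}+D\Big)\le\frac{2Mn}{\sqrt\rho}.\qquad∎$$

### D.1 A Fully Adaptive Adversary

**Proof of Theorem 3.** We may assume $\alpha>0$. Put $L=\sqrt{m_4\alpha}$ and $b=L/(2\alpha)$. Apply Lemma 5 to $sp^2$, $hp$ and $(p^2-b)_+$ on all $n$ points with their clean labels.

A standard truncation handles all sets $B$ at once. Since $(p^2-b)_+\le p^4/(4b)$, every $B$ of size $\alpha n$ and every $\|v\|\le1$ satisfy
$$\sum_{i\in B}p_i^2\le\alpha nb+\sum_{i=1}^n(p_i^2-b)_+\le n\Big(\alpha b+\frac{m_4}{4b}+\delta\Big)=n(L+\delta).$$

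Now let $v$ be a unit vector. Before corruption, Lemma 4(ii) gives $v^\top Hv\ge n(\mu/\sqrt\rho-\delta)$ and $\langle g,v\rangle\le n\delta$. Overwriting label $i$ lowers the first quantity by at most $p_i^2$. By Lemma 4(i), it changes the second by at most $2\sqrt{1+a_i^2}\,|p_i|\le1+a_i^2+p_i^2$. After corruption, therefore,
$$H\succeq n\big(\mu/\sqrt\rho-L-2\delta\big)I,\qquad \|g\|\le n(\alpha+2L+3\delta).$$

As in Lemma 6, this gives (2) with $\eta=(\alpha+3L+5\delta)/\mu$. Again $\nu\le\eta=O(\nu)$ and $\eta\le\eta_0<1$, so the proofs of parts 2 and 3 apply unchanged. For pure corruption, $\nabla\tilde Q_\beta(w^*\mid w)=-g/\sqrt\beta$, so the last display gives LWSC/LWLC at every scale. For $\mathcal N(0,I)$ we have $m_4=3$, and $0.004+3\sqrt{0.012}<0.34<2^{-3/2}$. ∎

## E Limits of the Guarantee

The proofs above do not use this appendix. Parts (a) and (b) below justify the two qualifications made in §1. Part (c) shows that, although LWSC/LWLC hold up to $\beta_{\max}$, the ratio condition of Theorem 1 can fail earlier. The hybrid guarantee therefore cannot in general be obtained by running Theorem 1 up to $\beta_{\max}$.

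**Proposition 7.** *Let $n\to\infty$.*

*(a) There is an isotropic sub-Gaussian $\mathcal D$, with pure corruption at rate $0.18$ and a valid initialization, such that with probability tending to 1 the error is at least $3/4$ for all $\xi>1$ and all $T$.*

*(b) Let $d=1$, let the $x_i$ be random signs, and let $\beta^*=1$ and $\alpha\le\sqrt{\log n/n}$. Suppose $\beta_1/\log n\to\infty$, $\beta_1=o(\beta_{\max})$ and $\|\Delta^1\|^2=1/\beta_1$. With probability tending to 1, for all $\xi>1$ and all $T=O(\log n)$, we have $\|\Delta^T\|^2=(1+o(1))/\beta_1$. This is not $O(1/\beta_{\max})$.*

*(c) Let $\mathcal D=\mathcal N(0,I)$, $\alpha=0$ and $\beta^*=1$. Suppose $\beta\le n$ and $\beta/n^{2/5}\to\infty$. With probability at least $1/2-o(1)$, all valid LWSC/LWLC constants satisfy $\Lambda_\beta/\lambda_\beta>\beta^{-1/2}$.*

*Proof.* (a) Let $d=1$, and let $x=\pm4$ with probability $1/32$ each and $x=0$ otherwise. Take $w^*=0$, $\hat w^1=\beta_1=1$ and $y_i=x_i$ on $B$. Let $N_G$ and $N_B$ count the nonzero covariates in $G$ and $B$. With probability tending to 1, $N_G/N_B\le5$. For $w\ge3/4$ and $\beta\ge1$ we then have
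$$w^+=\Big(1+\frac{N_G}{N_B}e^{-8\beta(2w-1)}\Big)^{-1}\ge(1+5e^{-4})^{-1}>\frac34 .$$
The claim follows by induction.

(b) It suffices to show that every step has length $o(\beta_1^{-1/2}/\log n)$ as long as $|\Delta|\le2\beta_1^{-1/2}$. For large $n$ we have $n^{-1/4}\le\beta_1^{-1/2}\le1/2$, so $|\Delta|\le1\le r_\beta$. Also, $\eta=O(\sqrt{\log n/n})$. If $\eta^2\rho\le1$, then (2) bounds the step by $|\Delta|/\beta_1+\sqrt2\,\eta$, which is small enough.

Otherwise $\beta=\Omega(n/\log n)$. The step is the mean of $q_i=x_iy_i-w$ under the probabilities $\pi_i\propto e^{-\beta q_i^2/2}$. The entropy of $\pi$ is at most $\log n$, which gives $\sum_i\pi_iq_i^2\le\min_iq_i^2+(2\log n)/\beta$. The clean values $x_iy_i$ are i.i.d. $\mathcal N(w^*,1)$. So, with probability tending to 1, every point of $[w^*-1,w^*+1]$ lies within $n^{-1/2}$ of one of them. The step is then $O(\log n/\sqrt n)$, which is again small enough.

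(c) Fix a unit vector $v$ and take $w=w^*+v/\sqrt\beta$, so that $z_i=\sqrt\beta\,\zeta_i-p_i$. Testing both conditions of Definition 1 in the direction $v$ gives
$$\sqrt\beta\,\Lambda_\beta-\lambda_\beta\ge\sum_is_i(z_i+p_i)p_i-\sum_is_ip_i^2=\sum_is_iz_ip_i .$$
By Lemma 4(ii), the i.i.d. terms on the right have mean $-\mathbb E[sp^2]/\rho=O(\beta^{-3/2})$. Given $p$, the density of $z$ is at most $\beta^{-1/2}$ everywhere, and it is $\Omega(\beta^{-1/2})$ when $|z|,|p|\le1$. So each term has variance $\Theta(\beta^{-1/2})$ and third absolute moment $O(\beta^{-1/2})$.

Since $n\beta^{-1/2}\to\infty$, Lyapunov's central limit theorem applies. The mean of the sum divided by its standard deviation is $O(\sqrt{n\beta^{-5/2}})\to0$. Hence the sum is positive with probability tending to $1/2$. ∎
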